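\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RI}{\mathfrak{R}_{A,B}}
\newcommand{\CC}{\mathsf{C}_{\epsilon}}
\allowdisplaybreaks

\title{Relative Fairness in Federated Least Squares\\ Requires Quadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
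This paper determines how far federated learning with \textit{relative fairness} can remain communication-efficient.
The framework of Nakakita, Kaneko, Takamaeda-Yamazaki, and Imaizumi minimizes the large client losses minus $\varphi$ times the small ones, and its convergence guarantee is stated for $\varphi<1/(\kappa+1)$, where $\kappa$ is the condition number.
We show that the limit is $\varphi=1/\kappa$, already for least squares.
Consider $n$ clients, $d$ parameters, the largest and the smallest loss, and accuracy $1/\mathrm{polylog}(d)$.
For $\varphi\le1/\kappa$, $\widetilde O(nd)$ bits suffice.
For every $\varphi\in(1/\kappa,1)$ and $n$ between $\mathrm{polylog}(d)$ and $e^{\sqrt d}$, the communication complexity is $\widetilde\Theta(nd^2)$, so uploading every Hessian is optimal up to logarithmic factors.
The lower bound allows randomization, any number of rounds, and unlimited local computation.
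It also holds for deciding whether the framework improves fairness at all, and a version holds at constant accuracy.
The main tool is a strong data processing inequality for partially known rotations of the sphere.
\end{abstract}

\maketitle

\section{Introduction}

Federated learning fits one model to data that stay with many clients \cite{mcmahan}.
Its economy comes from short messages.
For a model with $d$ parameters, a client uploads a few vectors of length $d$ per round, whereas the sufficient statistics of a linear regression already have of order $d^2$ entries.

A shared model may serve some clients much better than others.
Distributionally robust optimization (DRO) responds by minimizing an average $F_A$ of the largest client losses \cite{mohri,yu}.
Nakakita et al.\ \cite{nakakita} proposed to control also the ratio of $F_A$ to an average $F_B$ of the smallest losses.
They minimize $F_A-\varphi F_B$ for a coefficient $\varphi\in[0,1)$ and prove that the ratio at a global minimizer does not increase with $\varphi$, which makes a large $\varphi$ attractive.
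However, for the standard tail averages, the convergence theorem for their algorithm \textsc{Scaff-PD-IA} is stated only for $\varphi<1/(\kappa+1)$, where $\kappa$ is the condition number of the losses.

The question is whether a better algorithm could remove this restriction.
The objective can be nonconvex once $\varphi>1/\kappa$, but this does not settle the matter.
Nonconvex quadratic problems such as principal component analysis can be approximated with few gradient exchanges, and least squares with negative weights can be solved globally under structural assumptions \cite{wang}.
Moreover, a client knows its whole loss function and may process it in any way before it speaks.
Hence neither computational hardness nor a bound on gradient queries gives a bound on communication.

In this study, we prove that the restriction can be relaxed to $\varphi\le1/\kappa$ and no further.
Beyond this value, the worst-case communication grows quadratically in $d$, even for least squares with a fixed condition number and a coarse accuracy.

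The proof has three steps.
First, we introduce a \textit{meeting problem}, in which the clients hold rotations and must decide whether two chains of rotations can carry a vector to the same point.
Second, we show that a rotation preceded by a public shuffle contracts relative entropy on the sphere, unless a constant amount of information per matrix entry has been revealed about it.
Third, we encode the meeting problem in the curvature of $F_A-\varphi F_B$ at the DRO solution.

Our contributions are the following.

\textbf{Sharp Threshold.}
For the largest and the smallest loss, the complexity jumps from $\widetilde O(nd)$ to $\widetilde\Theta(nd^2)$ bits at $\varphi=1/\kappa$ (Proposition \ref{prop:upper} and Theorem \ref{thm:lower}).
A bound quadratic in $d$ also holds for tail averages such as those of the 20:20 ratio.

\textbf{Hardness of Fairness Improvement.}
The same communication is needed to tell whether the framework leaves an arbitrarily large unfairness ratio unchanged or lowers it to at most $1.1$ (Theorem \ref{thm:detect}).

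\textbf{Entropy Contraction.}
We prove a strong data processing inequality on the sphere whose coefficient is proportional to the information per dimension of the rotation group (Theorem \ref{thm:sdpi}).

\subsection{Related Works}
Negative weights on group losses appear in risk extrapolation \cite{krueger} and in negative-weight DRO \cite{wang}, as well as in \cite{nakakita}.
For nonnegative weights, Lan and Zhang \cite{lan} give optimal round complexities in a gradient and proximal oracle model.
The lower bounds invoked in \cite{nakakita} also concern oracles in the convex range.

Lower bounds on bits for distributed optimization begin with Tsitsiklis and Luo \cite{tsitsiklis}.
Their bound, and that of Korhonen and Alistarh \cite{korhonen} for sums of quadratics, are nearly linear in $d$.
Bounds quadratic in $d$ are known for single-round protocols \cite{arjevani}, for linear algebra over finite fields \cite{li}, for linear systems and regression \cite{vempala,ghadiri}, and for approximate null vectors \cite{dagan}.
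The interactive bounds among these use exact arithmetic or conditioning that worsens at least polynomially with $d$; gradient methods solve the well-conditioned versions with nearly linear communication.
We know of no earlier interactive bound of order $d^{1+\Omega(1)}$ for an optimization problem with polylogarithmically many well-conditioned quadratic losses and inverse polylogarithmic accuracy.

The closest work in technique is that of Klartag and Regev \cite{klartag} on the vector-in-subspace problem and of Arunachalam, Girish, and Lifshitz \cite{arunachalam} on products of unitary matrices; see also \cite{ellis}.
Their arguments use hypercontractivity and give communication bounds sublinear in the dimension.
We use instead the heat-flow method of Carlen, Lieb, and Loss \cite{carlen}, a Brascamp--Lieb inequality on the rotation group due to Barthe et al.\ \cite{barthe}, and the projection of score functions that goes back to Stam and Blachman \cite{blachman}.
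Strong data processing inequalities are an established route to communication bounds in distributed estimation \cite{braverman}.
Our shuffle is the Pauli twirl of the quantum one-time pad \cite{ambainis}.
The idea of hiding a hard problem in a test of local optimality is due to Murty and Kabadi \cite{murty}.

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, and logarithms are natural.
The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $P_E$ is the orthogonal projection onto a subspace $E$.
The unit sphere $\Sp^{D-1}\subset\R^D$ carries the uniform probability measure $\sigma$, and $\SO(D)$ carries the Haar probability measure $\mathsf h$.
For a probability measure or density on either space, $\Ent$ denotes its Kullback--Leibler divergence from $\sigma$ or $\mathsf h$.
The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log d$.

\section{Preliminary}

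\subsection{Learning with Relative Fairness}
We use the standard ambiguity sets of \cite{nakakita},
\[
 A=B=\Delta_\alpha^{n-1}:=\Big\{a\in\R^n;\ 0\le a_i\le\tfrac1{\alpha n},\ \textstyle\sum_ia_i=1\Big\},
 \qquad \alpha\le\tfrac14,\quad \alpha n\in\N .
\]
For client losses $f_1,\ldots,f_n$ on $\R^d$, let
\[
 F_A(\theta)=\max_{a\in A}\sum_{i=1}^na_if_i(\theta),\qquad
 F_B(\theta)=\min_{b\in B}\sum_{i=1}^nb_if_i(\theta).
\]
These are the means of the $\alpha n$ largest and the $\alpha n$ smallest losses.
The choice $\alpha=1/n$ gives the maximum and the minimum, and the neural network experiments of \cite{nakakita} use $\alpha=0.2$.
The \textit{relative unfairness index} is $\RI=F_A/F_B$, and the learning problem is
\begin{equation}\label{eq:problem}
 \min_{\theta\in\R^d}G_\varphi(\theta),\qquad G_\varphi:=F_A-\varphi F_B,\qquad\varphi\in[0,1).
\end{equation}
We write $\theta_\varphi^\star$ for a minimizer, so that $\theta_0^\star$ is the DRO solution.

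\begin{assumption}[least-squares clients]\label{assump:ls}
For known constants $\kappa>1$ and $K\ge2$,
\[
 f_i(\theta)=\langle\theta-\theta_i,H_i(\theta-\theta_i)\rangle+c_i,\qquad
 I\preceq H_i\preceq\kappa I,\quad\|\theta_i\|\le1,\quad1\le c_i\le K .
\]
\end{assumption}

This is the mean squared error of a linear model with feature covariance $H_i$, coefficient $\theta_i$, and noise variance $c_i$.
All minimizers lie in a ball whose radius depends only on $\kappa,K,\varphi$ (Appendix \ref{app:upper}), so $\R^d$ may be replaced by a large compact parameter set.

Theorem 3 of \cite{nakakita} asks that all weight vectors $(a-\varphi b)/(1-\varphi)$ have $\ell^1$-norm below $1+2/\kappa$.
Here the largest such norm is $(1+\varphi)/(1-\varphi)$, so the condition reads $\varphi<1/(\kappa+1)$.

\subsection{Communication Protocols}
Client $i$ knows $f_i$, all parties share random coins, and every message is visible to everyone.
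For fixed coins, a protocol is a binary tree.
At each internal node, a designated client sends one bit, which is an arbitrary measurable function of its input.
Each leaf carries an output, and the cost is the maximum depth.
The server has no input, so its broadcasts are free and only uploads are counted.
The model includes every finite-precision implementation of \textsc{Scaff-PD-IA}, with any number of local steps and any compression.

\begin{definition}[Communication complexity]
For $\epsilon\in(0,1/2]$, let $\CC$ be the least cost of a protocol that, for every instance satisfying Assumption \ref{assump:ls}, returns with probability at least $2/3$ a point $\widehat\theta$ such that $G_\varphi(\widehat\theta)\le(1+\epsilon)\min G_\varphi$.
\end{definition}

\section{Theory on Communication Complexity}\label{sec:theory}

This section states the main results.
The construction is described in Section \ref{sec:construction}, and the proofs are in the appendices.

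\subsection{Upper Bounds}
Two standard protocols set the scale: uploading the rounded losses, and the subgradient method.

\begin{proposition}\label{prop:upper}
With implied constants depending only on $\kappa,K,\varphi$, the following hold.
\begin{enumerate}
\item[(i)] For every $\varphi\in[0,1)$, $\CC=O(nd^2\log(d/\epsilon))$.
\item[(ii)] For every $\varphi\in[0,1/\kappa]$, $\CC=O(nd\,\epsilon^{-2}\log(d/\epsilon))$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds}
The range of $\varphi$ in part (ii) cannot be enlarged.

\begin{theorem}[Quadratic communication]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $\kappa>1$, $K\ge2$, $\varphi\in(1/\kappa,1)$, $d\ge C$, and $C\log^2d\le n\le e^{\sqrt d}$.
\begin{enumerate}
\item[(i)] If $\epsilon\le c\,(\varphi-1/\kappa)/\log^8d$, then
\[
 \CC\ge\frac{c\,d^2}{\alpha\log^5d}.
\]
\item[(ii)] Let $\gamma\in(0,1)$, and let $d$ be sufficiently large in terms of $\gamma$. If $\alpha\le d^{-\gamma}$ and $\epsilon\le c\,\gamma^6(\varphi-1/\kappa)$, then
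\[
 \CC\ge d^{2-\gamma}/\alpha .
\]
\end{enumerate}
\end{theorem}

For example, fix $\kappa,K,\varphi$, and take $\alpha=1/n$ and $\epsilon=\log^{-9}d$.
For $n$ in the stated range,
\[
 \CC=\widetilde O(nd)\quad\text{if }\varphi\le1/\kappa,\qquad\qquad
 \CC=\widetilde\Theta(nd^2)\quad\text{if }\varphi>1/\kappa .
\]
Above the threshold, an algorithm that uploads $\widetilde O(d)$ bits per client and round therefore needs $d/\mathrm{polylog}(d)$ rounds.
The same number of rounds is needed for $\alpha=0.2$ with $\Theta(\log^2d)$ clients.
Part (ii) shows that when the number of clients is polynomial in $d$, a constant accuracy already brings the exponent arbitrarily close to $2$.

\begin{remark}
The factor $\varphi-1/\kappa$ in the accuracy is necessary as $\varphi\downarrow1/\kappa$.
Since $F_B\le G_\varphi/(1-\varphi)$, we have $G_\varphi\le G_{1/\kappa}\le\big(1+\frac{\varphi-1/\kappa}{1-\varphi}\big)G_\varphi$.
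Thus the convex problem at $1/\kappa$ gives accuracy of order $(\varphi-1/\kappa)/(1-\varphi)$ with communication nearly linear in $d$.
\end{remark}

\subsection{Detecting Fairness Improvement}
The cost does not come from writing down the solution.
Consider instances in which $\theta_i=0$ for all $i$, exactly $\alpha n$ clients have $c_i=1$, and the others have $c_i=K$.
Everyone then knows that $\theta_0^\star=0$ and $\RI(\theta_0^\star)=K$.
We single out two kinds of such instances.
\begin{enumerate}
\item[(U)] \textit{Unchanged.} The origin is the unique minimizer of $G_\varphi$, so $\RI(\theta_\varphi^\star)=K$.
\item[(I)] \textit{Improved.} The origin is not a local minimizer, $(1+\epsilon)\min G_\varphi<G_\varphi(0)$, and every minimizer satisfies $\RI(\theta_\varphi^\star)\le1.1$.
\end{enumerate}

\begin{theorem}\label{thm:detect}
Under the hypotheses of either part of Theorem \ref{thm:lower}, the bound in that part also holds for the cost of every protocol that distinguishes \textup{(U)} from \textup{(I)} with error probability at most $1/3$.
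\end{theorem}

Theorem 1 of \cite{nakakita} guarantees $\RI(\theta_\varphi^\star)\le\RI(\theta_0^\star)$.
Since $K$ is arbitrary, Theorem \ref{thm:detect} shows that estimating the size of this gain within any constant factor takes nearly quadratic communication.

\section{Construction of Hard Instances}\label{sec:construction}

\subsection{Meeting Problem}
Let $D=2^k$, and identify $\R^D$ with $(\R^2)^{\otimes k}$.
Let $X_i$ and $Z_i$ act on the $i$-th factor as
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and set
\[
 \mathcal P=\big\{X_1^{s_1}Z_1^{s_2}\cdots X_k^{s_{2k-1}}Z_k^{s_{2k}};\ s\in\{0,1\}^{2k}\big\}.
\]
This is a family of $D^2$ orthogonal matrices.
For $\Gamma$ uniform on $\mathcal P$ and any $D\times D$ matrix $S$,
\begin{equation}\label{eq:twirl}
 \Ep[\Gamma S\Gamma^\top]=\frac{\tr S}{D}\,I .
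\end{equation}
For $k=1$ this is a direct computation, and the general case follows by taking tensor products.

\begin{definition}[Meeting problem]\label{def:meet}
Fix $q,L\in\N$ and a unit vector $e\in\R^D$.
There are $2qL$ players, each holding one of the matrices $V_{\ell,j},V'_{\ell,j}\in\SO(D)$, where $\ell\in[L]$ and $j\in[q]$.
A \textit{route} $\omega=(j_\ell,\Gamma_\ell)_{\ell\in[L]}\in([q]\times\mathcal P)^L$ has the endpoints
\[
 y_\omega=V_{L,j_L}\Gamma_L\cdots V_{1,j_1}\Gamma_1e,\qquad
 y'_\omega=V'_{L,j_L}\Gamma_L\cdots V'_{1,j_1}\Gamma_1e .
\]
The input is \textit{meeting} if $y_\omega=y'_{\omega'}$ for some routes $\omega,\omega'$, and \textit{separated} if $\|y_\omega-y'_{\omega'}\|\ge1$ for all $\omega,\omega'$.
\end{definition}

\begin{proposition}\label{prop:meet}
Suppose that $D\ge\max\{2^{13},20L\log(qD^2)\}$.
Every protocol that distinguishes meeting from separated inputs with error probability at most $1/3$ costs more than $qLD^{2-1/L}/1000$ bits.
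\end{proposition}

\subsection{Entropy Contraction}
Under Haar inputs, a transcript leaves the matrices independent but partially known.
We need the endpoint of a random route to remain almost uniform.
The following inequality controls one layer.

\begin{theorem}[Entropy contraction]\label{thm:sdpi}
Let $D\ge3$, and let $\Gamma$ be uniform on a finite family of orthogonal matrices satisfying \eqref{eq:twirl}.
Let $\mu$ on $\Sp^{D-1}$ and $\nu$ on $\SO(D)$ be probability measures with bounded densities.
For fixed $\Gamma$, let $\mu_\Gamma$ be the law of $V\Gamma x$, where $x\sim\mu$ and $V\sim\nu$ are independent.
Then
\[
 \Ep_\Gamma\big[\Ent(\mu_\Gamma)\big]\le\frac{8\Ent(\nu)}{D(D-1)}\,\Ent(\mu).
\]
\end{theorem}

The shuffle $\Gamma$ is the source of the quadratic denominator.
Without it, revealing one column of $V$ to constant accuracy costs $O(D)$ bits and preserves a constant fraction of a bias of $\mu$ in the corresponding direction.
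The theorem uses only the second-moment identity \eqref{eq:twirl}, and this is essential for the reduction: a shuffle is then described by $2\log_2D$ bits, few enough to be selected by quadratic losses.

\subsection{From Routes to Client Losses}
We first express the meeting problem by quadratic forms.

\begin{lemma}\label{lem:forms}
Let $q=64^r$ with $r\in\N$, let $T=L(1+\lceil k/(3r)\rceil)$, and let $d\ge2T(D+36r)+1$.
To each input of the meeting problem we can assign $Q=26Tq+2$ quadratic forms $g_1,\ldots,g_Q$ on $\R^d$ with $|g_j(\theta)|\le\|\theta\|^2$.
Each player's matrix determines one form, the remaining forms are fixed, and the following hold with $\beta=10^{-6}T^{-3}$.
\begin{enumerate}
\item[(i)] If the input is separated, then $\max_jg_j(\theta)\ge\beta\|\theta\|^2$ for all $\theta$.
\item[(ii)] If the input is meeting, then $\max_jg_j(v)\le0$ for some $v\ne0$.
\end{enumerate}
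\end{lemma}

Next we turn the forms into strongly convex losses.
This is the only step that uses $\varphi>1/\kappa$.
Suppose that $Q\le n/2$, and set
\[
 \delta=\frac1{20}\Big(1-\frac1{\varphi\kappa}\Big),\qquad
 w=\min\Big\{1,\frac1{4\alpha Q}\Big\},\qquad
 \chi=\frac{\delta w\beta}2,\qquad
 m=\min\Big\{\alpha n,\Big\lfloor\frac n{2Q}\Big\rfloor\Big\}.
\]
We assign the losses
\begin{equation}\label{eq:losses}
\begin{aligned}
 f_{\mathrm{low}}(\theta)&=1+\varphi^{-1}(1+\delta+\chi)\|\theta\|^2&&\text{to $\alpha n$ clients},\\
 f_{(j)}(\theta)&=K+(1+\delta)\|\theta\|^2+\delta g_j(\theta)&&\text{to $m$ clients for each $j\in[Q]$},\\
 f_{(0)}(\theta)&=K+(1+\delta)\|\theta\|^2&&\text{to the remaining clients}.
\end{aligned}
\end{equation}
At least $n/4\ge\alpha n$ clients receive $f_{(0)}$.
In $G_\varphi$, the negative weight on $f_{\mathrm{low}}$ cancels the common curvature of the other losses and exposes the forms $g_j$.

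\begin{lemma}\label{lem:losses}
The losses \eqref{eq:losses} satisfy Assumption \ref{assump:ls}, and the following hold.
\begin{enumerate}
\item[(i)] If $\max_jg_j(\theta)\ge\beta\|\theta\|^2$ at a point $\theta$, then $G_\varphi(\theta)\ge G_\varphi(0)+\chi\|\theta\|^2$.
\item[(ii)] If $\max_jg_j(v)\le0$ for some $v\ne0$, then \textup{(I)} holds for every $\epsilon\le\epsilon_0:=(\varphi-1/\kappa)w\beta/160$.
\end{enumerate}
\end{lemma}

\section{Conclusion}

We showed that federated learning with relative fairness has a sharp communication threshold at $\varphi=1/\kappa$.
The range $\varphi<1/(\kappa+1)$ in \cite{nakakita} is therefore close to the largest on which any algorithm can guarantee a global approximation with nearly linear communication, even for least squares.
Such a guarantee for larger $\varphi$ needs assumptions beyond smoothness and strong convexity.
We have not optimized the logarithmic factors, and our lower bounds do not cover a fixed number of clients.
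For fixed $\alpha$ and many clients, the gap between $d^2/\alpha$ and $nd^2$ remains open.

\appendix

\section{Technical Results}\label{app:technical}

Equip $\Sp^{D-1}$ with its usual metric and $\SO(D)$ with the bi-invariant metric given by the Frobenius inner product.
On either space, let $(e^{t\Delta})_{t\ge0}$ be the heat semigroup, and let $\Fi(p)=\int\|\nabla p\|^2/p$ be the Fisher information of a smooth positive density.
If $p$ is a bounded density, then $e^{t\Delta}p$ is smooth and positive for $t>0$, and de Bruijn's identity (see \cite{bakry}) gives
\begin{equation}\label{eq:debruijn}
 \Ent(p)=\int_0^\infty\Fi(e^{t\Delta}p)\,dt .
\end{equation}
The heat semigroup commutes with isometries, and hence with averages of isometries.

For a subspace $E\subset\R^D$ and a law $\nu$ on $\SO(D)$, let $\Ent_E(\nu)$ be the divergence of the law of $VP_E$ under $\nu$ from its law under $\mathsf h$.
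The next lemma is the entropy form of the Brascamp--Lieb inequality of \cite{barthe}; we include its proof.

\begin{lemma}\label{lem:bl}
Let $E$ be a random subspace taking finitely many values, with $\Ep[P_E]\preceq\eta I$.
If $\nu$ has a bounded density, then $\Ep[\Ent_E(\nu)]\le2\eta\Ent(\nu)$.
\end{lemma}

\begin{proof}
Let $h$ be the density of $\nu$, and let $\mathbb K_E$ be the subgroup of rotations that fix $E$ pointwise.
Set $h_E(V)=\int_{\mathbb K_E}h(VR)\,dR$, using the Haar probability measure of $\mathbb K_E$.
This is the conditional expectation of $h$ given $VP_E$, so $\Ent_E(\nu)=\Ent(h_E)$.
The map $h\mapsto h_E$ commutes with the heat semigroup.
By \eqref{eq:debruijn}, it suffices to prove $\Ep[\Fi(h_E)]\le2\eta\Fi(h)$ for smooth positive $h$.

Represent $\nabla h(V)$ by the skew-symmetric matrix such that $\langle\nabla h(V),S\rangle=\frac{d}{dt}h(Ve^{tS})|_{t=0}$ for all skew-symmetric $S$.
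Since $Ve^{tS}R=VRe^{tR^\top SR}$,
\[
 \nabla h_E(V)=\int_{\mathbb K_E}R\,\nabla h(VR)\,R^\top dR .
\]
Let $\Pi_ES=S-P_{E^\perp}SP_{E^\perp}$ be the projection onto the orthogonal complement of the Lie algebra of $\mathbb K_E$.
It commutes with conjugation by $R\in\mathbb K_E$.
It also fixes $\nabla h_E(V)$, because $h_E$ is constant on $V\mathbb K_E$.
We may therefore replace $\nabla h$ by $\Pi_E\nabla h$ in the integral, and the Cauchy--Schwarz inequality yields
\[
 \frac{\|\nabla h_E(V)\|_F^2}{h_E(V)}\le\int_{\mathbb K_E}\frac{\|\Pi_E\nabla h(VR)\|_F^2}{h(VR)}\,dR .
\]
Integration over $V$ gives $\Fi(h_E)\le\int\|\Pi_E\nabla h\|_F^2/h\,d\mathsf h$.
For skew-symmetric $S$,
\[
 \|\Pi_ES\|_F^2\le\|SP_E\|_F^2+\|P_ES\|_F^2=2\tr(S^\top SP_E),
\]
whose expectation over $E$ is at most $2\eta\|S\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $D\ge3$, let $a,b\in\R^D$ be orthonormal, and let $V\sim\nu$.
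Then
\[
 \Ep\big\|\Ep[Vb\mid Va]\big\|^2\le\frac2{D-1}\Ent_{\mathrm{span}(a,b)}(\nu).
\]
\end{lemma}

\begin{proof}
Let $Y$ be uniform on the unit sphere of $\R^{D-1}$.
The even moments of a coordinate of $Y$ are at most those of $N(0,1/(D-1))$, so $\log\Ep e^{\langle\xi,Y\rangle}\le\|\xi\|^2/(2(D-1))$ for all $\xi$.
Apply the variational formula for relative entropy with $\xi=(D-1)\bar y$.
It shows that any law on this sphere with mean $\bar y$ has divergence at least $(D-1)\|\bar y\|^2/2$ from the uniform law.

Under $\mathsf h$, the conditional law of $Vb$ given $Va$ is uniform on the unit sphere of $(Va)^\perp$.
By the chain rule, the expected divergence of the conditional law under $\nu$ from this one is at most $\Ent_{\mathrm{span}(a,b)}(\nu)$.
The two bounds give the claim.
\end{proof}

\section{Proofs for Section \ref{sec:construction}}

\subsection{Proof of Theorem \ref{thm:sdpi}}
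Let $p$ be the density of $\mu$.
The density of $\mu_\Gamma$ is $p_\Gamma(y)=\Ep_V[p(\Gamma^\top V^\top y)]$.
The map $p\mapsto p_\Gamma$ commutes with the heat semigroup on the sphere.
By \eqref{eq:debruijn}, it suffices to show for smooth positive $p$ that
\begin{equation}\label{eq:fisher}
 \Ep_\Gamma[\Fi(p_\Gamma)]\le\frac{8\Ent(\nu)}{D(D-1)}\,\Fi(p).
\end{equation}

Fix $\Gamma$, and let $\xi=\nabla\log p$ and $\xi_\Gamma=\nabla\log p_\Gamma$.
These are spherical gradients, so $\xi(x)\perp x$.
We have $\nabla p_\Gamma(y)=\Ep_V[V\Gamma\nabla p(\Gamma^\top V^\top y)]$.
The change of variables $y=V\Gamma x$ gives
\[
 \Fi(p_\Gamma)=\int\langle\nabla p_\Gamma,\xi_\Gamma\rangle\,d\sigma
 =\Ep_{x,V}\big\langle V\Gamma\xi(x),\,\xi_\Gamma(V\Gamma x)\big\rangle .
\]
Condition on $(x,V\Gamma x)$ and apply the Cauchy--Schwarz inequality.
Since $\Ep\|\xi_\Gamma(V\Gamma x)\|^2=\Fi(p_\Gamma)<\infty$, we obtain
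\[
 \Fi(p_\Gamma)\le\Ep_{x,V}\big\|\Ep[V\Gamma\xi(x)\mid x,V\Gamma x]\big\|^2 .
\]
Points with $\xi(x)=0$ contribute nothing.
For any other $x$, let $E_x$ be the plane spanned by $x$ and $\xi(x)$.
As $V$ is independent of $x$, Lemma \ref{lem:mean} with $a=\Gamma x$ and $b=\Gamma\xi(x)/\|\xi(x)\|$ shows that
\[
 \Fi(p_\Gamma)\le\frac2{D-1}\,\Ep_x\big[\|\xi(x)\|^2\Ent_{\Gamma E_x}(\nu)\big].
\]
The plane $E_x$ does not depend on $\Gamma$, so \eqref{eq:twirl} gives $\Ep_\Gamma[P_{\Gamma E_x}]=(2/D)I$.
By Lemma \ref{lem:bl}, $\Ep_\Gamma[\Ent_{\Gamma E_x}(\nu)]\le(4/D)\Ent(\nu)$ for every such $x$.
Together with $\Ep\|\xi(x)\|^2=\Fi(p)$, this proves \eqref{eq:fisher}. \qed

\subsection{Proof of Proposition \ref{prop:meet}}

\textit{Step i: two input distributions.}
Under $\mathbb P_0$, all matrices are independent and Haar distributed.
For fixed routes, $y_\omega$ and $y'_{\omega'}$ are independent and uniform, so their inner product exceeds $1/2$ with probability at most $e^{-D/8}$.
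There are $(qD^2)^{2L}\le e^{D/10}$ pairs of routes.
Hence the input is separated with probability at least $0.9$.

To define $\mathbb P_1$, draw uniform routes $\omega,\omega'$ and a point $y\sim\sigma$, independently.
Draw $(V_{\ell,j})$ from its law under $\mathbb P_0$ conditioned on $y_\omega=y$.
Independently, draw $(V'_{\ell,j})$ conditioned on $y'_{\omega'}=y$.
This input is almost surely meeting.

A correct protocol answers ``meeting'' with probability at least $2/3$ under $\mathbb P_1$, and at most $1/3+0.1$ under $\mathbb P_0$.
Fix the coins of a protocol of cost $N\le qLD^{2-1/L}/1000$.
It suffices to show that the two laws of its leaf have total variation distance at most $0.11$.

\smallskip
\textit{Step ii: the likelihood ratio of a leaf.}
The inputs that reach a leaf $\tau$ form a product set $\prod S_{\ell,j}\times\prod S'_{\ell,j}$.
Call $\tau$ \textit{typical} if $\mathbb P_0(\tau)\ge2^{-N}/100$.
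The other leaves have total $\mathbb P_0$-probability at most $0.01$.

Fix a typical leaf.
Let $p$ be the density of $y_\omega$ when $\omega$ is uniform and the $V_{\ell,j}$ are independent with laws $\nu_{\ell,j}=\mathsf h(\cdot\mid S_{\ell,j})$.
Define $p'$ in the same way for the second family.
Under $\mathbb P_1$, the two families are independent given $y$.
By Bayes' formula, the first lies in $\prod S_{\ell,j}$ with conditional probability $p(y)\prod\mathsf h(S_{\ell,j})$, and likewise for the second.
Therefore
\begin{equation}\label{eq:ratio}
 \frac{\mathbb P_1(\tau)}{\mathbb P_0(\tau)}=\int pp'\,d\sigma
 \ge1-\int(1-p)_+\,d\sigma-\int(1-p')_+\,d\sigma
 \ge1-\sqrt{\frac{\Ent(p)}2}-\sqrt{\frac{\Ent(p')}2}.
\end{equation}
Here we used $st\ge1-(1-s)_+-(1-t)_+$ for $s,t\ge0$, and then Pinsker's inequality.

\smallskip
\textit{Step iii: both endpoints are almost uniform.}
Let $b_\ell=q^{-1}\sum_j\Ent(\nu_{\ell,j})$.
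Since $\Ent(\nu_{\ell,j})=-\log\mathsf h(S_{\ell,j})$ and $\tau$ is typical,
\[
 q\sum_{\ell=1}^Lb_\ell\le N+5\le\frac{qLD^{2-1/L}}{600},
\]
where the last step uses $D\ge2^{13}$.
Let $\mu_\ell$ be the law of the vector after the first $\ell$ layers of the random route, so that $\mu_L$ has density $p$.
All these laws have bounded densities.
Convexity of $\Ent$ and Lemma \ref{lem:bl} with $E=\mathrm{span}(\Gamma_1e)$ give $\Ent(\mu_1)\le2b_1/D$.
For $\ell\ge2$, the matrices and choices of layer $\ell$ are independent of the earlier layers.
Convexity and Theorem \ref{thm:sdpi} thus give $\Ent(\mu_\ell)\le\frac{8b_\ell}{D(D-1)}\Ent(\mu_{\ell-1})$.
By the inequality of arithmetic and geometric means,
\[
 \Ent(p)\le\frac D4\prod_{\ell=1}^L\frac{8b_\ell}{D(D-1)}
 \le\frac D4\Big(\frac{D^{-1/L}}{50}\Big)^L\le\frac1{200}.
\]
The same holds for $p'$.
By \eqref{eq:ratio}, $\mathbb P_1(\tau)\ge0.9\,\mathbb P_0(\tau)$ for every typical leaf.
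Hence $\sum_\tau(\mathbb P_0(\tau)-\mathbb P_1(\tau))_+\le0.11$. \qed

\subsection{Proof of Lemma \ref{lem:forms}}

\textit{Step i: steps and labels.}
Split the $2k$ factors of an element of $\mathcal P$ into $\lceil k/(3r)\rceil$ consecutive groups of at most $6r$ factors.
Each group has at most $q$ possible products.
Following a route in either chain then takes $T$ steps, and each step applies one matrix from a list of $q$ orthogonal matrices, with repetitions allowed.
In each chain, $L$ lists consist of input matrices and the others are fixed.

Let $U=\{\pm(6r)^{-1/2}\}^{6r}$, a set of $q$ unit vectors.
By Hoeffding's inequality, at most a fraction $e^{-3r/4}\le2^{-r}$ of $U$ differs from a given point of $U$ in fewer than a quarter of the coordinates.
Greedy selection thus gives $\mathcal C\subset U$ with $2^r$ points at mutual distance at least $1$.
As $\mathcal C^6$ has $q$ elements, we can write the list of step $i$ as $(O_{i,u})_{u\in\mathcal C^6}$.

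\smallskip
\textit{Step ii: the forms.}
The vector $\theta$ consists of a scalar $\zeta$, a pair $(x_i,z_i)\in\R^D\times(\R^{6r})^6$ for each of the $2T$ steps, and possibly some spare coordinates.
Let $x_i^-$ be the $x$-variable of the preceding step of the same chain, with $x_i^-=\zeta e$ for the two first steps.
Let $x$ and $x'$ be the $x$-variables of the two last steps.
Consider the forms
\begin{align}
 &\textstyle\sum_{s=1}^{6r}\operatorname{sign}(u_s)\big(z_s^2-\zeta^2/(6r)\big),\label{eq:g1}\\
 &\zeta^2\dist(u,\mathcal C)^2-\|z-\zeta u\|^2,\label{eq:g2}\\
 &\|x_i-O_{i,u}x_i^-\|^2-4\|z_i-\zeta u\|^2,\label{eq:g3}\\
 &\|x-x'\|^2,\label{eq:g4}\\
 &\|\theta\|^2/(14T+1)-\zeta^2.\label{eq:g5}
\end{align}
In \eqref{eq:g1} and \eqref{eq:g2}, $z\in\R^{6r}$ ranges over the six blocks of every $z_i$, and $u$ ranges over $U$.
In \eqref{eq:g3}, $i$ ranges over the steps and $u$ over $\mathcal C^6$.
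This gives $26Tq+2$ forms.
Each input matrix occurs in exactly one form, which is of type \eqref{eq:g3} and contains no other input.
All forms are bounded in absolute value by $28\|\theta\|^2$, and we define the $g_j$ by dividing them by $28$.

\smallskip
\textit{Step iii: separated inputs.}
Let $\|\theta\|=1$, and let $\beta'$ be the largest value of \eqref{eq:g1}--\eqref{eq:g5}.
By \eqref{eq:g4}, $\beta'\ge0$.
We must show $\beta'\ge28\beta$, so we may assume $\beta'\le1/(30T)$.
Then \eqref{eq:g5} gives $\zeta^2\ge1/(30T)$.
Replace $\theta$ by $\theta/\zeta$.
Now $\zeta=1$, and all forms are at most $\eta:=30T\beta'$.

For a block $z$, let $\bar u$ be a nearest point of $U$.
Maximizing \eqref{eq:g1} over the signs gives
\[
 \|z-\bar u\|^2=\sum_s\big(|z_s|-(6r)^{-1/2}\big)^2\le\sum_s\big|z_s^2-(6r)^{-1}\big|\le\eta .
\]
By \eqref{eq:g2}, $\dist(\bar u,\mathcal C)^2\le2\eta$, so $\dist(z,\mathcal C)^2\le6\eta$.
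Hence each step $i$ has a label $u\in\mathcal C^6$ with $\|z_i-u\|^2\le36\eta$, and \eqref{eq:g3} gives $\|x_i-O_{i,u}x_i^-\|\le13\sqrt\eta$.
These labels define two routes $\omega,\omega'$.
The matrices are orthogonal, so the errors along each chain add up to at most $13T\sqrt\eta$.
With \eqref{eq:g4},
\[
 1\le\|y_\omega-y'_{\omega'}\|\le26T\sqrt\eta+\sqrt\eta\le27T\sqrt\eta .
\]
Thus $\beta'\ge1/(21870\,T^3)\ge28\beta$, which proves (i).

\smallskip
\textit{Step iv: meeting inputs.}
Take two routes that meet.
Set $\zeta=1$, let $z_i\in\mathcal C^6$ be the label of the matrix used at step $i$, and let $x_i$ be the unit vector reached after that step.
Set the spare coordinates to zero.
Then \eqref{eq:g1}, \eqref{eq:g4}, and \eqref{eq:g5} vanish, and \eqref{eq:g2} is nonpositive.
The form \eqref{eq:g3} vanishes for $u=z_i$.
For $u\ne z_i$ it is nonpositive, since its first term is at most $4$ and $\|z_i-u\|\ge1$.
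This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:losses}}
We have $1+\delta+\chi\le1+2\delta\le\min\{1.1,\varphi\kappa\}$.
The matrices $H_i$ of the clients with $c_i=K$ have eigenvalues in $[1,1+2\delta]$, and the matrix of $f_{\mathrm{low}}$ is a multiple of $I$ between $I$ and $\kappa I$.
So Assumption \ref{assump:ls} holds.
Note that $G_\varphi(0)=K-\varphi$.

(i) Suppose that $g_j(\theta)\ge\beta\|\theta\|^2$.
Average over the $m$ clients with loss $f_{(j)}$ and $\alpha n-m$ clients with loss $f_{(0)}$.
Since $m/(\alpha n)\ge w$, this gives $F_A(\theta)\ge K+(1+\delta+2\chi)\|\theta\|^2$.
The claim follows from $F_B\le f_{\mathrm{low}}$.

(ii) Let $\theta$ be a multiple of $v$ with $\|\theta\|^2\le\varphi K/4$.
Since $K\ge2$,
\[
 f_{\mathrm{low}}(\theta)\le1+1.1K/4\le K\le f_{(j)}(\theta)\le f_{(0)}(\theta)\qquad\text{for all }j .
\]
Hence $G_\varphi(\theta)=f_{(0)}(\theta)-\varphi f_{\mathrm{low}}(\theta)=G_\varphi(0)-\chi\|\theta\|^2$, and the origin is not a local minimizer.
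As $\epsilon_0=\varphi\chi/4$, we also get $\min G_\varphi\le G_\varphi(0)-\epsilon_0K\le(1-\epsilon_0)G_\varphi(0)$.
This implies $(1+\epsilon)\min G_\varphi<G_\varphi(0)$.

Now let $\theta^\star$ be a minimizer, and consider $\psi(t)=G_\varphi(\sqrt t\,\theta^\star)$ for $t$ near $1$.
Every loss is affine in $t$, and the losses $f_{(0)},\ldots,f_{(Q)}$ have the common intercept $K$.

Suppose that $f_{\mathrm{low}}(\theta^\star)$ is strictly below all of these losses.
Then $\psi(t)=G_\varphi(0)+t(G_\varphi(\theta^\star)-G_\varphi(0))$ near $1$.
This is strictly decreasing, a contradiction.

Suppose that $f_{\mathrm{low}}(\theta^\star)$ is strictly above all of them.
Near $t=1$, the slope of $F_A$ is $f_{\mathrm{low}}(\theta^\star)-1$.
The slope of $F_B$ is $F_B(\theta^\star)-K$, which is nonnegative and strictly smaller.
So $\psi$ is strictly increasing, again a contradiction.

Therefore all losses at $\theta^\star$ lie in $[K+\|\theta^\star\|^2,\,K+(1+2\delta)\|\theta^\star\|^2]$, and $\RI(\theta^\star)\le1.1$. \qed

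\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
We have $G_\varphi(\theta)\ge(1-\varphi)F_A(\theta)\ge(1-\varphi)\big(1+(\|\theta\|-1)_+^2\big)$ and $G_\varphi(0)\le\kappa+K$.
So minimizers exist and lie in the centered ball $\Theta$ of radius $\rho=1+\sqrt{(\kappa+K)/(1-\varphi)}$, and an additive error of $(1-\varphi)\epsilon$ suffices.

(i) Each client uploads the entries of $H_i$, $\theta_i$, and $c_i$ with precision a small constant times $\epsilon/d$.
Rounding then changes each loss on $\Theta$ by at most $(1-\varphi)\epsilon/4$, and $G_\varphi$ by at most twice as much.
The server minimizes the rounded objective over $\Theta$.

(ii) For $a\in A$ and $b\in B$, we have $\sum_i(a_i-\varphi b_i)H_i\succeq(1-\varphi\kappa)I\succeq0$.
Thus $G_\varphi$ is a maximum of convex functions.
At the current point $\theta^t\in\Theta$, each client uploads its loss and gradient with error at most $\epsilon'\le1/2$, using $O(d\log(d/\epsilon'))$ bits.
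The server chooses $(a,b)$ that is optimal for the rounded losses.
It forms the combination $v^t$ of the rounded gradients with weights $a_i-\varphi b_i$.
Then $\|v^t\|\le\bar v:=4\kappa(\rho+1)+1$, and for all $\theta\in\Theta$,
\[
 G_\varphi(\theta)\ge G_\varphi(\theta^t)+\langle v^t,\theta-\theta^t\rangle-4(1+\rho)\epsilon' .
\]
Start at $\theta^1=0$, and take $R$ projected steps along $-v^t$ with step size $\rho/(\bar v\sqrt R)$.
Telescoping $\|\theta^t-\theta_\varphi^\star\|^2$ gives $\sum_t\langle v^t,\theta^t-\theta_\varphi^\star\rangle\le\rho\bar v\sqrt R$.
The average iterate therefore has error at most $\rho\bar v/\sqrt R+4(1+\rho)\epsilon'$.
It remains to take $R=O(\epsilon^{-2})$ and $\epsilon'$ a small constant times $\epsilon$. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:detect}}

\textit{Step i: the reduction.}
Let $q=64^r$, $D=2^k$, and $T=L(1+\lceil k/(3r)\rceil)$ satisfy
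\begin{equation}\label{eq:conditions}
 D\ge2^{13}rT,\qquad d\ge4TD,\qquad n\ge54Tq .
\end{equation}
Since $L\log(qD^2)\le T\log q\le5rT$ and $Q\le27Tq$, Proposition \ref{prop:meet} and Lemmas \ref{lem:forms} and \ref{lem:losses} all apply.
Suppose also that
\begin{equation}\label{eq:accuracy}
 \epsilon\le10^{-9}\,\frac{\varphi-1/\kappa}{T^3}\,\min\Big\{1,\frac1{108\alpha Tq}\Big\},
\end{equation}
which implies $\epsilon\le\epsilon_0$.
Each loss in \eqref{eq:losses} is either fixed or known to one player of the meeting problem.
The players can thus simulate any protocol of the clients at no extra cost.
Separated inputs give (U), and meeting inputs give (I).
So distinguishing (U) from (I) costs more than $qLD^{2-1/L}/1000$ bits.

Given a protocol for \eqref{eq:problem}, the players run it and all learn $\widehat\theta$.
They answer ``meeting'' exactly when $g_j(\widehat\theta)<\beta\|\widehat\theta\|^2$ for all $j$, which takes one more bit per player.
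For a separated input, this never happens, by Lemma \ref{lem:forms}(i).
For a meeting input, $G_\varphi(\widehat\theta)<G_\varphi(0)$ with probability at least $2/3$, and then the answer is ``meeting'' by Lemma \ref{lem:losses}(i).
As $D\ge2^{13}$, the $2qL$ extra bits are less than half of the bound in Proposition \ref{prop:meet}.
Both tasks therefore cost at least
\begin{equation}\label{eq:master}
 qLD^{2-1/L}/2000\quad\text{bits}.
\end{equation}

\smallskip
\textit{Step ii: the parameters.}
In each part we specify $L$ and a number $\bar T=O(\log^2d)$, and check that $T\le\bar T$.
Let $D$ be the largest power of $2$ not exceeding $d/(4\bar T)$.
Let $q$ be the largest power of $64$ not exceeding $\max\{64,1/(108\alpha\bar T)\}$.
Then
\[
 D\ge\frac d{8\bar T},\qquad q\ge\frac1{6912\,\alpha\bar T},\qquad r\le\log n\le\sqrt d,\qquad
 54\bar Tq\le\max\Big\{3456\,\bar T,\frac n2\Big\}.
\]
Hence \eqref{eq:conditions} holds when $d$ and the constant $C$ are large.

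For part (i), take $L=\lceil\log_2d\rceil$ and $\bar T=L^2$.
Since $k\le L$, we have $T\le\bar T$.
The minimum in \eqref{eq:accuracy} is at least $1/(6912\,\bar T)$, so \eqref{eq:accuracy} holds for $\epsilon\le c(\varphi-1/\kappa)/\log^8d$.
As $D^{1/L}\le2$, the bound \eqref{eq:master} is at least an absolute constant times $Ld^2/(\alpha\bar T^3)=d^2/(\alpha L^5)$.

For part (ii), take $L=\lceil2/\gamma\rceil$ and $\bar T=18/\gamma^2$.
Since $\alpha\le d^{-\gamma}$, for large $d$ we have $d^{\gamma/2}\le q\le1/(108\alpha\bar T)$.
It follows that $k/(3r)\le4/\gamma$ and $T\le(3/\gamma)(2+4/\gamma)\le\bar T$.
The minimum in \eqref{eq:accuracy} equals $1$, so \eqref{eq:accuracy} holds for $\epsilon\le c\gamma^6(\varphi-1/\kappa)$.
The bound \eqref{eq:master} is at least $c_\gamma d^{2-\gamma/2}/\alpha$, where $c_\gamma>0$ depends only on $\gamma$.
For large $d$, this exceeds $d^{2-\gamma}/\alpha$. \qed

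\begin{thebibliography}{99}

\bibitem{ambainis} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de Wolf. Private quantum channels. \textit{FOCS}, 2000.

\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \textit{NeurIPS}, 2015.

\bibitem{arunachalam} S.~Arunachalam, U.~Girish, and N.~Lifshitz. One clean qubit suffices for quantum communication advantage. Preprint, 2023.

\bibitem{bakry} D.~Bakry, I.~Gentil, and M.~Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{barthe} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \textit{International Mathematics Research Notices}, 2011.

\bibitem{blachman} N.~M. Blachman. The convolution inequality for entropy powers. \textit{IEEE Transactions on Information Theory}, 11, 1965.

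\bibitem{braverman} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \textit{STOC}, 2016.

\bibitem{carlen} E.~A. Carlen, E.~H. Lieb, and M.~Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \textit{Journal of Geometric Analysis}, 14, 2004.

\bibitem{dagan} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \textit{COLT}, 2019.

\bibitem{ellis} D.~Ellis, G.~Kindler, N.~Lifshitz, and D.~Minzer. Product mixing in compact Lie groups. \textit{STOC}, 2024.

\bibitem{ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \textit{STOC}, 2024.

\bibitem{klartag} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \textit{STOC}, 2011.

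\bibitem{korhonen} J.~H. Korhonen and D.~Alistarh. Towards tight communication lower bounds for distributed optimisation. \textit{NeurIPS}, 2021.

\bibitem{krueger} D.~Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). \textit{ICML}, 2021.

\bibitem{lan} G.~Lan and Z.~Zhang. Optimal methods for convex risk averse distributed optimization. arXiv:2203.05117, 2022.

\bibitem{li} Y.~Li, X.~Sun, C.~Wang, and D.~P. Woodruff. On the communication complexity of linear algebraic problems in the message passing model. \textit{DISC}, 2014.

\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \textit{AISTATS}, 2017.

\bibitem{mohri} M.~Mohri, G.~Sivek, and A.~T. Suresh. Agnostic federated learning. \textit{ICML}, 2019.

\bibitem{murty} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \textit{Mathematical Programming}, 39, 1987.

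\bibitem{nakakita} S.~Nakakita, T.~Kaneko, S.~Takamaeda-Yamazaki, and M.~Imaizumi. Federated learning with relative fairness. arXiv:2411.01161, 2024.

\bibitem{tsitsiklis} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \textit{Journal of Complexity}, 3, 1987.

\bibitem{vempala} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. \textit{SODA}, 2020.

\bibitem{wang} Z.~Wang, Y.~Hu, P.~B\"uhlmann, and Z.~Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

\bibitem{yu} Y.~Yu, S.~P. Karimireddy, Y.~Ma, and M.~I. Jordan. Scaff-PD: Communication efficient fair and robust federated learning. Preprint, 2023.

\end{thebibliography}

\end{document}
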